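# Exact Optimal Content Caching in Poisson Device-to-Device Networks with General Fading and Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the caching distribution that maximizes the density of successful receptions (DSR) in a Poisson device-to-device (D2D) network with independent caches and nearest-holder association. Using a numerically motivated approximation for three fading laws, Malak, Al-Shalash and Andrews proposed that the optimum is proportional to the request distribution raised to the power $2/(\alpha+2)$ at every noise level, where $\alpha>2$ is the path loss exponent. We prove that the coverage probability is concave in the caching probability. This holds for every threshold and positive noise power, for all independent fading gains with a finite nonzero moment of order $2/\alpha$, and for every level of cross-file interference from sequential to simultaneous service. The exact optimum then follows from one scalar equation. For unit caches and sequential service, we prove that the power law is the small-noise limit of the optimum, with error $O(\sigma^2)$. With $M$ files, however, it can lose a factor of order $M^{(\alpha+2)/(\alpha+4)}$. In the same setting, the best fraction of the optimal DSR that can be guaranteed for all request distributions without knowing the noise is $(1+o(1))\ln\ln M/\ln M$.

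## I. Introduction

A D2D link can deliver a file only if a nearby device has stored it. Storing more copies of a file shortens the links that carry it, but takes memory from other files and changes the interference. The caching distribution has to balance these effects.

Malak, Al-Shalash and Andrews [1] posed this problem for a Poisson point process (PPP) of devices. Their Theorem 1 concerns unit caches and sequential service, in which one file is on the air at a time. For Rayleigh, Ricean or Nakagami fading and arbitrary noise, it approximates the optimal caching pmf by

$$p^\circ(i)=\frac{p_r(i)^{2/(\alpha+2)}}{\sum_j p_r(j)^{2/(\alpha+2)}},\tag{1}$$

where $p_r$ is the request pmf. The derivation assumes a separability property inferred from plots, and gives no error bound. The goal of this paper is to solve the problem exactly and to determine when (1) is accurate.

### A. Related Work

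Błaszczyszyn and Giovanidis [2] maximize the hit probability when coverage does not depend on the placement. Their objective is concave, and we use their multiplier method once concavity has been established. Under Rayleigh fading with all transmitters active, Cui, Jiang and Wu [3] obtain a square-root water-filling optimum at high SNR. Chae and Choi [4] treat Nakagami fading, solving a noise-limited problem and optimizing a lower bound in the interference-limited case. For multi-antenna receivers without noise, Jiang and Cui [5] find a stationary point of an upper bound, and an asymptotic optimum at low thresholds.

The closest concavity result is due to Xu and Tao [6], for noise-free multi-antenna networks with all transmitters active. They condition on the rank of the serving transmitter and use the fact that coverage decreases with rank. Lemma 2(i) below is their argument. It does not cover interference that changes with the placement, as it does in the sequential model. In that model, concavity under Rayleigh fading follows easily from the formula of [7]. To our knowledge, no concavity theorem or exact optimum was known there for general fading with both noise and interference.

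We also use two standard tools: computing coverage by summing over transmitters, as in [8], and mapping the network to a PPP on a half-line, as in [9]. Approximating many concave objectives by one allocation, as we do in Sect. V, is an idea of Goel and Meyerson [10]. Spatially correlated placement [11] is a different design problem and is not considered here.

### B. Contributions

All results use the model of Sect. II, including its moment condition on the fading.

**Concavity for general fading.** Theorem 1 shows that coverage is concave in the caching probability for sequential service, simultaneous service, and every intermediate level of interference. The proof rests on an identity that expresses coverage as the mean of a minimum.

**The exact optimal caching distribution.** Theorem 2 gives the global optimum for every request pmf, cache size and positive noise power. For unit caches and sequential service, Corollary 1 optimizes the fraction of transmitters at the same time.

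**The range of validity of the power law.** For unit caches and sequential service, Theorem 3 proves (1) at small noise, with an error bound uniform in the library. Theorem 4 shows that (1) can lose a polynomial factor at other noise levels, and finds the asymptotically best guarantee of any noise-independent rule. Theorem 5 shows that weak cross-file interference, when it dominates weak noise, changes the limiting exponent to $1/2$.

## II. System Model

Devices form a PPP of density $\lambda$ in the plane. Each transmits independently with probability $\gamma_1$ and otherwise receives, so the transmitters form a PPP $\Phi_t$ of density $\lambda_t=\lambda\gamma_1$. There are $M$ files, with request probabilities $p_r(1)\ge\dots\ge p_r(M)>0$.

Each transmitter stores $N$ files, $1\le N<M$, independently of other transmitters and of its location. It holds file $i$ with probability $p_c(i)$. Every vector in $[0,1]^M$ with sum $N$ can be realized in this way [2].

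A receiver at the origin that requests file $i$ is served by the nearest point $b_o$ of the set $\Phi_i$ of holders. With transmit power $1/\mu$ and noise power $\sigma^2>0$,

$$\mathsf{SINR}=\frac{h|b_o|^{-\alpha}}{\mu\sigma^2+\sum_{z\in\Phi_i\setminus\{b_o\}}g_z|z|^{-\alpha}+\eta\sum_{z\in\Phi_t\setminus\Phi_i}g_z|z|^{-\alpha}}.$$

The factor $\eta\in[0,1]$ is the leakage between files. The sequential model of [1] is $\eta=0$, and its global simultaneous model is $\eta=1$. Both have $N=1$.

**Assumption 1.** The gains $h$ and $g_z$ are nonnegative and independent of each other, the locations and the caches. The $g_z$ are copies of a variable $g$. The moments $\mathbb E[h^{2/\alpha}]$ and $\mathbb E[g^{2/\alpha}]$ are positive and finite.

The laws of $h$ and $g$ may differ and need not have densities. Rayleigh, Ricean, Nakagami and lognormal gains all qualify, as do constant gains.

| Symbol | Definition |
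|---|---|
| $T>0$; $k=h/T$ | SINR threshold; normalized signal gain |
| $a=\alpha/2$; $\delta=2/\alpha$ | Path loss parameters |
| $\Lambda=\pi\lambda_t(\mu\sigma^2)^{-\delta}$ | Normalized transmitter density |
| $\epsilon=\eta^\delta$ | Normalized leakage |
| $p_{\rm cov}(q)$; $D(q)$ | $\mathbb P[\mathsf{SINR}>T]$ when $p_c(i)=q$; its derivative |

**Definition 1. Density of successful receptions [1].** With $p_{\rm cov}(0)=0$,

$$\mathsf{DSR}(p_c)=\lambda(1-\gamma_1)\sum_{i=1}^M p_r(i)\,p_{\rm cov}(p_c(i)).$$

Its maximum over $p_c$ is denoted by $\mathsf{DSR}^*$.

## III. Coverage for a Single File

Let $\Pi=\{v_1<v_2<\cdots\}$ be a unit-rate PPP on $(0,\infty)$ with independent gains $g_v$. Flag each point as a holder independently with probability $t\in(0,1]$, and let $V_t$ be the first holder. For $y\in(0,\infty]$ define

$$I=\sum_{v\in\Pi}g_vv^{-a},\qquad Z(y)=(I+y^{-a})^{-\delta},$$

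$$c_n(y)=\mathbb P\Big[kv_n^{-a}>y^{-a}+\sum_{j\ne n}g_{v_j}v_j^{-a}\Big],\qquad G(t,y)=\sum_{n\ge1}t(1-t)^{n-1}c_n(y).$$

**Lemma 1.** For $0<q\le1$, put $u=\epsilon+(1-\epsilon)q$. Then $p_{\rm cov}(q)=G(q/u,\Lambda u)$, and

$$G(t,y)=t\,\mathbb E\min\{V_t,\;k^\delta Z(y)\}.\tag{2}$$

*Proof.* See Appendix A.

For sequential service, $t=1$. Since $Z$ is concave, (2) already proves concavity in that case. For $0<\eta<1$, both arguments of $G$ move with $q$, and we also need control of the mixed derivative. Subscripts on $G$ denote partial derivatives.

**Lemma 2.** The function $G$ is continuously differentiable on $(0,1]\times(0,\infty)$, with

$$G_t=\sum_{n\ge1}n(c_n-c_{n+1})(1-t)^{n-1},\tag{3}$$

$$G_y=t\,\mathbb E\big[k^\delta(1+Iy^a)^{-1-\delta}\,\mathbf 1\{k^\delta Z(y)<V_t\}\big].\tag{4}$$

The functions $G_t$ and $y^{1+a}G_y$ extend to positive continuous functions on $(0,1]\times(0,\infty]$. Moreover:

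(i) $G$ is concave in $t$. It is strictly concave in $t$ if $\mathbb P[h>Tg]>0$, and linear in $t$ otherwise.

(ii) There is a strictly concave function $m$ such that $G(t,y)-t\,m(y)$ is concave in $y$ for every $t$.

(iii) $G_t(t,y)/y$ is nonincreasing in $y$.

*Proof.* See Appendix B.

**Theorem 1. Concavity of coverage.** Under Assumption 1, for all $\alpha>2$, $T>0$, $\sigma^2>0$ and $\eta\in[0,1]$, the function $p_{\rm cov}$ is increasing, concave and continuously differentiable on $[0,1]$. Its derivative is

$$D(q)=\frac{\epsilon}{u^2}\,G_t\Big(\frac qu,\Lambda u\Big)+(1-\epsilon)\Lambda\,G_y\Big(\frac qu,\Lambda u\Big),\qquad q>0,\tag{5}$$

with $D(0)=\Lambda\,\mathbb E[k^\delta]\,\mathbb E[(1+(\epsilon\Lambda)^aI)^{-\delta}]$. It is strictly concave unless $\eta=1$ and $\mathbb P[h>Tg]=0$, in which case it is linear.

*Proof.* See Appendix C.

**Discussion.** Suppose instead that all links have the law of $g$ and the receiver selects the strongest holder. The mapping $z\mapsto g_z^{-\delta}|z|^2$ of [9] turns this into our model with $h=g=1$ and density $\lambda_t\mathbb E[g^\delta]$. Our results therefore cover selection combining as well, at every threshold.

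## IV. Optimizing the DSR with Multiple Files

### A. The Optimal Caching Distribution

When $p_{\rm cov}$ is strictly concave, extend $D^{-1}$ by setting $D^{-1}(s)=0$ for $s\ge D(0)$ and $D^{-1}(s)=1$ for $s\le D(1)$.

**Theorem 2. Exact optimum.** Under the assumptions of Theorem 1, let $p_r$ and $1\le N<M$ be arbitrary. If $\eta<1$ or $\mathbb P[h>Tg]>0$, the DSR has the unique maximizer

$$p_c^*(i)=D^{-1}\Big(\frac{\nu}{p_r(i)}\Big),\qquad\text{where }\nu>0\text{ solves }\ \sum_{i=1}^M D^{-1}\Big(\frac{\nu}{p_r(i)}\Big)=N.\tag{6}$$

In the remaining case, it is optimal for every transmitter to store the $N$ most popular files.

*Proof.* See Appendix D.

The equation for $\nu$ is monotone and can be solved by bisection. The whole channel enters through the single function (5).

### B. Sequential Serving Model

For the rest of this section and in Sect. V, let $\eta=0$ and $N=1$. This is the setting of [1, Theorem 1]. Then

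$$p_{\rm cov}(q)=f(\Lambda q),\qquad f(x)=\mathbb E\min\{v_1,\;k^\delta(I+x^{-a})^{-\delta}\}.$$

The function $f$ is bounded by $1$, increasing and strictly concave, with $f'(0)=\mathbb E[k^\delta]$. Put $x_i(\nu)=(f')^{-1}(\nu/p_r(i))$, with $x_i(\nu)=0$ when $\nu\ge p_r(i)f'(0)$. The optimum is $p_c^*(i)=x_i(\nu)/\Lambda$, where $\sum_ix_i(\nu)=\Lambda$.

**Corollary 1. Optimal fraction of transmitters.** Let $\Lambda_0=\pi\lambda(\mu\sigma^2)^{-\delta}$. The DSR has a unique joint maximizer $(\gamma_1^*,p_c^*)$. It satisfies $\gamma_1^*\Lambda_0\,p_c^*(i)=x_i(\nu)$, where $\nu$ is the unique solution of

$$\sum_i\Big[x_i(\nu)+\frac{p_r(i)f(x_i(\nu))}{\nu}\Big]=\Lambda_0.\tag{7}$$

Moreover, $\gamma_1^*<1/2$.

*Proof.* See Appendix D.

We next give (1) a rigorous form.

**Theorem 3. The power law at small noise.** Let $\eta=0$ and $N=1$. There are constants $C$ and $x_0$, depending only on $\alpha$, $T$ and the two fading laws, with the following property. For every $M$ and $p_r$ such that $\Lambda p^\circ(M)\ge x_0$,

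$$\max_i\Big|\frac{p_c^*(i)}{p^\circ(i)}-1\Big|\le \frac{C}{(\Lambda p^\circ(M))^{a}}=\frac{C\mu\sigma^2}{(\pi\lambda_tp^\circ(M))^{\alpha/2}}.$$

*Proof.* See Appendix E.

Thus (1) is accurate, for all fading laws in Assumption 1, when even the rarest file has many holders within radio range. At large noise it is not. If $p_r(1)>p_r(2)$, then for small $\Lambda$ we have $p_r(1)f'(\Lambda)\ge p_r(2)f'(0)$, and the optimum stores only file 1.

### C. Rayleigh Fading Results

With Rayleigh fading on the serving link, the passage between these two regimes is monotone.

**Lemma 3.** Let $\eta=0$, $N=1$, $h\sim\exp(1)$ and $p_r(i)>p_r(j)$. There is $\Lambda_j>0$ such that $p_c^*(j)>0$ exactly when $\Lambda>\Lambda_j$. On $(\Lambda_j,\infty)$, the ratio $p_c^*(i)/p_c^*(j)$ decreases continuously and strictly from $\infty$ to $p^\circ(i)/p^\circ(j)$.

*Proof.* See Appendix F.

Under Rayleigh fading, therefore, (1) is too flat at every positive noise level unless requests are uniform. The advice in [1] to flatten the request pmf is correct for a given pair of files precisely above a threshold in $\Lambda$.

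## V. Bounds on the DSR of Noise-Independent Caching Strategies

An attraction of (1) is that it does not involve the noise. We measure any such strategy by

$$\rho(p_c,p_r)=\inf_{\sigma^2>0}\frac{\mathsf{DSR}(p_c)}{\mathsf{DSR}^*}.$$

Let $K$ be the least integer with $K^K\ge M$. Define $\hat p$ by choosing $j$ uniformly from $\{0,\dots,K-1\}$ and then choosing a file uniformly among the $\min\{K^j,M\}$ most popular ones.

**Theorem 4.** Let $\eta=0$ and $N=1$. Fix $\alpha$, $T$ and fading laws satisfying Assumption 1.

(a) For $M\ge3$,

$$M^{-\frac{\alpha+2}{\alpha+4}}\le\inf_{p_r}\rho(p^\circ,p_r)\le2M^{-\frac{\alpha+2}{\alpha+4}}.$$

For Zipf requests with exponent $0<\gamma_r\le1+\alpha/2$ and any fixed $\Lambda$, we have $\mathsf{DSR}(p^\circ)/\mathsf{DSR}^*\to0$ as $M\to\infty$.

(b) For every $p_r$, $\rho(\hat p,p_r)\ge1/K$. This is asymptotically best possible: as $M\to\infty$,

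$$\inf_{p_r}\sup_{p_c}\rho(p_c,p_r)=(1+o(1))\frac{\ln\ln M}{\ln M}.$$

*Proof.* See Appendix G.

In (b), the competing pmf may depend on the requests, fading, threshold and path loss. Hence no noise-independent formula approximates the optimum within a constant factor for all libraries. The rule $\hat p$ attains the best asymptotic guarantee using only the ranking of the files.

## VI. Simultaneous Transmissions of Different Files

Theorem 2 includes the simultaneous model, for which [1] searched numerically over Zipf pmfs. We now show that even a small leakage can change the limiting exponent.

**Theorem 5.** Let $N=1$, and fix $p_r$, $\alpha$, $T$ and fading laws satisfying Assumption 1. Let $\Lambda\to\infty$ and $\eta\to0$.

(a) If $\eta^{2/\alpha}\Lambda^{\alpha/2}\to0$, then $p_c^*\to p^\circ$.

(b) If $\eta^{2/\alpha}\Lambda^{\alpha/2}\to\infty$, then $p_c^*(i)\to\sqrt{p_r(i)}\big/\sum_j\sqrt{p_r(j)}$.

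*Proof.* See Appendix H.

Square-root laws occur for particular fading models in [3], [5]. Theorem 5 shows that the exponent $1/2$ arises for general fading, and locates the crossover to (1).

**Discussion.** The range $\eta\le1$ in Theorem 1 cannot be enlarged. For $h,g\sim\exp(1)$ and zero noise, the Laplace functional of the PPP gives

$$p_{\rm cov}(q)=\frac{q}{\beta q+\epsilon\beta_0(1-q)},\qquad \beta=1+\int_1^\infty\frac{dw}{1+w^a/T},\qquad \beta_0=\int_0^\infty\frac{dw}{1+w^a/T}.$$

Here $0<\beta-\beta_0<1$, and $\beta_0\to\infty$ as $T\to\infty$. If $\eta>1$ and $T$ is large, then $\epsilon\beta_0>\beta$ and this function is strictly convex. Pointwise limits preserve concavity, so concavity also fails for small positive noise.

## VII. Conclusions

For independent caching in a Poisson network with power-law path loss, DSR maximization is a concave program under a single moment condition on the fading. Its solution is (6), for sequential and simultaneous service alike. For unit caches, the power law (1) is the limit of this solution when noise is weak and leakage is weaker still. Our proofs rely on the scale invariance of the PPP and of the path loss. Bounded path loss models and non-Poisson deployments are not covered.

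## Appendix

We use the Mecke formula [12, Ch. 4]. For nonnegative measurable $F$,

$$\mathbb E\sum_{v\in\Pi}F(v,\Pi\setminus\{v\})=\int_0^\infty\mathbb E\,F(v,\Pi)\,dv,$$

where the point $v$ on the right carries independent marks. The same formula holds for ordered pairs of distinct points, with a double integral.

The Laplace functional gives $\mathbb E e^{-sI}=\exp(-\Gamma(1-\delta)\mathbb E[g^\delta]s^\delta)$. Hence $0<I<\infty$ almost surely, and all negative moments of $I$ are finite.

### A. Proof of Lemma 1

Map a holder at $z$ to $v=\pi\lambda_tu|z|^2$, and a non-holder to $v=\pi\lambda_tu|z|^2/\epsilon$. If $\epsilon=0$, discard the non-holders. The images are independent PPPs with rates $t=q/u$ and $\epsilon(1-q)/u=1-t$.

Divide the numerator and denominator of the SINR by $(\pi\lambda_tu)^a$. Since $\epsilon^a=\eta$, every interferer now contributes $g_vv^{-a}$, and the noise is $y^{-a}$ with $y=\Lambda u$. Conditioning on the rank of the first holder gives $p_{\rm cov}(q)=G(t,y)$.

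A point inserted at $v$ is the first holder exactly when it is flagged and $v<V_t$. It provides coverage exactly when $kv^{-a}>I+y^{-a}$, that is, when $v<k^\delta Z(y)$. The Mecke formula gives

$$G(t,y)=t\int_0^\infty\mathbb P\big[v<V_t,\ v<k^\delta Z(y)\big]\,dv,$$

which is (2). ∎

### B. Proof of Lemma 2

**Ties.** Fix $y\in(0,\infty]$. Each of the equations $kv^{-a}=I+y^{-a}$ and $(k-g)v^{-a}=I+y^{-a}$ has at most one solution $v$. By the Mecke formula, the first implies that almost surely no point has SINR exactly $T$. Thus each $c_n$ is continuous on $(0,\infty]$. The second implies that $k^\delta Z(y)\notin\Pi$ almost surely.

**Dependence on $t$.** Suppose the event defining $c_{n+1}$ occurs. Exchange the gains of $v_n$ and $v_{n+1}$, and serve from $v_n$. The signal grows and the interference does not, so the event defining $c_n$ occurs. The exchange preserves the law, so $c_n\ge c_{n+1}$. Also, $\sum_nc_n=\mathbb E[k^\delta Z(y)]<\infty$ by the Mecke formula. Summation by parts gives

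$$G=\sum_{n\ge1}(c_n-c_{n+1})\big(1-(1-t)^n\big).$$

This proves (3), the continuity of $G_t$, and concavity in $t$. The concavity is strict if $c_2>0$, and $G=tc_1$ otherwise. We determine when $c_2>0$ below.

**Dependence on $y$.** The derivative $Z'(y)=(1+Iy^a)^{-1-\delta}$ lies in $(0,1)$ and is strictly decreasing. The minimum in (2) is therefore concave and $k^\delta$-Lipschitz in $y$. Ties have probability zero, so dominated convergence gives (4). Averaging over the flags gives

$$y^{1+a}G_y=t\,\mathbb E\Big[k^\delta(I+y^{-a})^{-1-\delta}(1-t)^{\#(\Pi\cap(0,k^\delta Z(y)])}\Big],$$

with $0^0=1$. The integrand is dominated by $k^\delta I^{-1-\delta}$ and is almost surely continuous at each given $(t,y)$. This proves continuity on $(0,1]\times(0,\infty]$.

Let $\mathcal E=\{0<k^\delta I^{-\delta}<v_1\}$. Given $v_1$, the variable $I$ is unbounded, because $(v_1,2v_1)$ can contain arbitrarily many points. Hence $\mathbb P[\mathcal E]>0$. On $\mathcal E$, the minimum in (2) equals $k^\delta Z(y)$ for all $t$ and $y$. This proves the positivity of $y^{1+a}G_y$. It also proves (ii), with $m(y)=\mathbb E[k^\delta Z(y)\mathbf 1_{\mathcal E}]$.

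**The mixed property.** The coefficient of $c_n$ in $G_t$ is $(1-t)^{n-1}-(n-1)t(1-t)^{n-2}$. Therefore

$$G_t=t\sum_{n<j}(1-t)^{j-2}(c_n-c_j),$$

and the series converges absolutely. Apply the Mecke formula to the pair $(v,w)=(v_n,v_j)$. The exponent $j-2$ counts the other points below $w$. After these two points are removed, $(1-t)^{j-2}$ is thus the conditional probability that $V_t>w$. We obtain

$$G_t=t\,\mathbb E\,\psi(Z(y)),\qquad\psi=S_1-S_2,\tag{8}$$

where $g$ is an independent interferer gain and

$$S_1(z)=\operatorname{area}\{0<v<w<V_t:\ kv^{-a}>gw^{-a}+z^{-a}\},$$

$$S_2(z)=\operatorname{area}\{0<v<w<V_t:\ kw^{-a}>gv^{-a}+z^{-a}\}.$$

The second set is contained in the first, so $\psi\ge0$. If $k,g>0$, then for each $w$ all sufficiently small $v$ belong to the first set only. Hence $G_t>0$, including at $y=\infty$.

The same calculation at $t=1$ gives $c_2=\mathbb E\,S_2(Z(y))$. Since $S_2>0$ exactly when $k>g$, this completes (i).

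We claim that $\psi(z)/z$ is nonincreasing for every realization. First,

$$\frac{S_1(z)}z=\int_0^{V_t}\min\Big\{\frac wz,\ k^\delta(1+gw^{-a}z^a)^{-\delta}\Big\}\,dw$$

is nonincreasing. If $k\le g$, then $S_2=0$ and the claim follows. If $k>g$, put $z_*=V_t(k-g)^{-\delta}$ and consider two ranges.

- For $z\le z_*$, the inequality defining $S_2$ forces $w<(k-g)^\delta z\le V_t$. The constraint $w<V_t$ is redundant, and scaling shows that $S_2(z)$ is a constant times $z^2$. Thus $\psi(z)/z$ is nonincreasing.
- For $z\ge z_*$, every pair $v<w<V_t$ satisfies $kv^{-a}-gw^{-a}>(k-g)V_t^{-a}\ge z^{-a}$. Thus $S_1=V_t^2/2$, while $S_2$ is nondecreasing. So $\psi$ is nonnegative and nonincreasing, and the same is true of $\psi(z)/z$.

This proves the claim. Finally,

$$\frac{\psi(Z(y))}{y}=\frac{\psi(Z(y))}{Z(y)}\,(1+Iy^a)^{-\delta}.$$

Since $Z$ is increasing, both factors are nonnegative and nonincreasing in $y$. Taking expectations in (8) proves (iii). ∎

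### C. Proof of Theorem 1

Along $t=q/u$ and $y=\Lambda u$, differentiation in $q$ gives

$$t'=\epsilon/u^2\ge0,\qquad y'=(1-\epsilon)\Lambda\ge0,\qquad y''=0,\qquad t''=-2t'y'/y.$$

Formula (5) and $D>0$ follow from Lemma 2.

To take second derivatives, we first smooth in $y$. For a smooth probability density $\varphi$ with compact support near $1$, put $\tilde G(t,y)=\int G(t,ry)\varphi(r)\,dr$. Define $\tilde m$ and $\tilde c_n$ in the same way. Since $0\le c_n\le1$, each derivative of $\tilde c_n$ is locally bounded uniformly in $n$. The series defining $\tilde G$ is therefore smooth.

The smoothing preserves the concavity in (i) and (ii), and the monotonicity in (iii). Hence

$$\tilde G_{tt}\le0,\qquad \tilde G_{yy}\le t\,\tilde m''\le0,\qquad \tilde G_{ty}\le\tilde G_t/y.$$

Fix $q_0>0$. For $q\ge q_0$ we have $t\ge q_0$, and

$$\frac{d^2}{dq^2}\tilde G(t,y)=\tilde G_{tt}t'^2+\tilde G_{yy}y'^2+2t'y'\Big(\tilde G_{ty}-\frac{\tilde G_t}{y}\Big)\le q_0\,\tilde m''(y)\,y'^2.$$

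Shrinking the support of $\varphi$ to $1$ shows that $p_{\rm cov}(q)-q_0m(\Lambda u)$ is concave on $[q_0,1]$. If $\eta<1$, then $u$ is a nonconstant affine function of $q$, so $p_{\rm cov}$ is strictly concave. If $\eta=1$, then $p_{\rm cov}(q)=G(q,\Lambda)$ and Lemma 2(i) applies.

It remains to treat $q=0$. By (2),

$$\frac{p_{\rm cov}(q)}q=\Lambda\,\mathbb E\min\{V_t/y,\ k^\delta(1+Iy^a)^{-\delta}\}.$$

The variable $V_t/y$ is exponential with rate $\Lambda q$, so it tends to infinity in probability as $q\to0$. Domination by $k^\delta$ gives continuity at $0$ and the stated value of $D(0)$. Concavity then gives $D(q)\to D(0)$. ∎

### D. Proofs of Theorem 2 and Corollary 1

In the strictly concave case, the sum in (6) is continuous and nonincreasing in $\nu$, and runs from $M$ to $0$. A solution therefore exists. For each $i$, the value $D^{-1}(\nu/p_r(i))$ is the unique maximizer of $p_r(i)p_{\rm cov}(q)-\nu q$ on $[0,1]$. Summing over $i$ proves optimality and uniqueness among vectors with sum $N$. In the linear case, the objective is a positive multiple of $\sum_ip_r(i)p_c(i)$, which the $N$ most popular files maximize.

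For the corollary, put $x_i=\gamma_1\Lambda_0p_c(i)$. Then

$$\mathsf{DSR}=\lambda\Big(1-\sum_ix_i/\Lambda_0\Big)\sum_ip_r(i)f(x_i).$$

Its logarithm is strictly concave where the DSR is positive, so the maximizer is unique. The first-order conditions say that $x_i=x_i(\nu)$ with

$$\nu=\frac{\sum_jp_r(j)f(x_j)}{\Lambda_0-\sum_jx_j},$$

which is (7). On $0<\nu<p_r(1)f'(0)$, the left side of (7) decreases continuously and strictly from $\infty$ to $0$. For $x_i>0$, strict concavity gives $p_r(i)f(x_i)/\nu=f(x_i)/f'(x_i)>x_i$. Hence $\sum_ix_i<\Lambda_0/2$. ∎

### E. Proof of Theorem 3

We first prove a stability statement, which is used again in Appendix H.

**Lemma 4.** Let $N=1$ and $b\ge2$, and let $\bar p$ be the pmf proportional to $p_r^{1/b}$. Suppose that, for some $A>0$,

$$|q^bD(q)/A-1|\le\zeta\le1/2\qquad\text{for all }q\in[\bar p(M)/2,1].$$

Then $|p_c^*(i)/\bar p(i)-1|\le4\zeta$ for all $i$.

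*Proof.* At a maximum on the simplex, there is $\nu$ such that $p_r(i)D(p_c^*(i))\le\nu$, with equality when $p_c^*(i)>0$. Put $r_i=p_c^*(i)/\bar p(i)$. The number $A'=Ap_r(i)\bar p(i)^{-b}$ does not depend on $i$.

Some $r_l$ is at most $1$, so $\nu\ge p_r(l)D(\bar p(l))\ge(1-\zeta)A'$. Whenever $r_i\ge1$, we have $\nu\le(1+\zeta)A'r_i^{-b}$. For these indices,

$$r_i\le r_i^b\le\frac{1+\zeta}{1-\zeta}\le1+4\zeta.$$

At least one such index exists, so $\nu\le(1+\zeta)A'$.

If $r_i<1$, put $r=\max\{r_i,1/2\}$. Then $\nu\ge p_r(i)D(r\bar p(i))\ge(1-\zeta)A'r^{-b}$. Thus $r^b\ge(1-\zeta)/(1+\zeta)\ge1/3$. This excludes $r=1/2$, and gives $r_i\ge r_i^b\ge1-2\zeta$. ∎

By (4), $x^{1+a}f'(x)=\kappa(x^{-a})$, where

$$\kappa(s)=\mathbb E\big[k^\delta(I+s)^{-1-\delta}\,\mathbf 1\{kv_1^{-a}<I+s\}\big].$$

Lemma 2 gives $0<\kappa(0)<\infty$. We show that $|\kappa(s)-\kappa(0)|\le C_1s$ for all $s>0$.

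On the event $\{kv_1^{-a}<I\}$, changing the factor $I^{-1-\delta}$ to $(I+s)^{-1-\delta}$ changes the expectation by at most $(1+\delta)s\,\mathbb E[k^\delta]\mathbb E[I^{-2-\delta}]$.

The remaining contribution comes from $\{I\le kv_1^{-a}<I+s\}$. Apply the Mecke formula to the first point, and drop its nonnegative contribution to $I$ in the decreasing factor. This bounds the contribution by

$$\mathbb E\big[k^\delta I^{-1-\delta}\operatorname{Leb}\{v<v_1:\ I\le(k-g)v^{-a}<I+s\}\big].$$

If the set is nonempty, it is an interval whose upper endpoint is at most $v_1$. The ratio of its lower endpoint to its upper endpoint is at least $(1+s/I)^{-\delta}\ge1-\delta s/I$. Its length is thus at most $\delta sv_1/I$. The contribution is at most $\delta s\,\mathbb E[k^\delta]\mathbb E[v_1I^{-2-\delta}]$, which is finite by the Cauchy–Schwarz inequality.

Now $q^{1+a}D(q)=\Lambda^{-a}\kappa((\Lambda q)^{-a})$. Apply Lemma 4 with

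$$b=1+a,\qquad A=\Lambda^{-a}\kappa(0),\qquad\zeta=\frac{2^aC_1}{\kappa(0)}\,(\Lambda p^\circ(M))^{-a},$$

choosing $x_0$ so that $\zeta\le1/2$. ∎

### F. Proof of Lemma 3

Conditioning on the nearest holder, as in [7], gives

$$f(x)=x\int_0^\infty e^{-\beta xv-Tv^a}\,dv,\qquad\beta=1+\int_1^\infty\big(1-\mathbb Ee^{-Tgw^{-a}}\big)\,dw.$$

Substitute $w=\beta xv$, differentiate in $x$, and substitute back. This yields

$$f'(x)=aT\int_0^\infty v^ae^{-\beta xv-Tv^a}\,dv.$$

Hence $\chi(x)=-xf''(x)/f'(x)$ is the mean of the probability density proportional to $w^a\exp(-w-T(w/(\beta x))^a)$. These densities have a strictly increasing likelihood ratio as $x$ increases. Thus $\chi$ increases strictly, from $0$ at $x=0$ to $1+a$ as $x\to\infty$.

As $\Lambda$ increases, the multiplier $\nu$ decreases continuously and strictly from $p_r(1)f'(0)$ to $0$. So $x_j$ vanishes up to some $\Lambda_j>0$, and then increases continuously and strictly to $\infty$. For $x_j>0$, the equality $p_r(i)f'(x_i)=p_r(j)f'(x_j)$ reads

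$$\int_1^{x_i/x_j}\chi(x_jr)\,\frac{dr}r=\ln\frac{p_r(i)}{p_r(j)}.$$

The integrand increases strictly with $x_j$, so $x_i/x_j$ decreases strictly. The two limits of $\chi$ give the two limits of this ratio. ∎

### G. Proof of Theorem 4

We omit the common factor $\lambda(1-\gamma_1)$ from the DSR.

**Part (a), upper bound.** Put $\theta=2/(\alpha+2)$ and $\rho_0=M^{-1/(1+\theta)}=M^{-(\alpha+2)/(\alpha+4)}$. We have $f(x)\le f'(0)x$, and caching only file 1 achieves $p_r(1)f(\Lambda)$. Therefore

$$\frac{\mathsf{DSR}(p^\circ)}{\mathsf{DSR}^*}\le\frac{\Lambda f'(0)}{f(\Lambda)}\sum_i\frac{p_r(i)}{p_r(1)}\,p^\circ(i).\tag{9}$$

The first factor tends to $1$ as $\Lambda\to0$. For $p_r\propto(1,\rho_0,\dots,\rho_0)$, the sum equals

$$\frac{1+(M-1)\rho_0^{1+\theta}}{1+(M-1)\rho_0^\theta}\le\frac{2}{M\rho_0^\theta}=2\rho_0.$$

For Zipf requests with $0<\gamma_r\theta\le1$, each $p^\circ(i)$ tends to zero as $M\to\infty$. Since $i^{-\gamma_r}\to0$, the sum in (9) also tends to zero.

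**Part (a), lower bound.** On $[0,1]$, the function $p_{\rm cov}$ is a nonnegative mixture of the functions $\min\{q,\tau\}$, $0<\tau\le1$. It suffices to prove the ratio $\rho_0$ for each of these, against every competing pmf.

Let $\mathcal S=\{i:p^\circ(i)\ge\tau\}$. If $\mathcal S$ contains all files, then $p^\circ$ is optimal. Otherwise, let $j$ be the first file outside $\mathcal S$. The value of $p^\circ$ is $X+Y$, where

$$X=\tau\sum_{i\in\mathcal S}p_r(i),\qquad Y=\sum_{i\notin\mathcal S}p_r(i)p^\circ(i).$$

Any pmf has value at most $X+p_r(j)$.

For $i\in\mathcal S$, we have $p_r(i)/p^\circ(i)\ge p_r(j)/p^\circ(j)\ge p_r(j)/\tau$. Hence $p_r(j)\sum_{i\in\mathcal S}p^\circ(i)\le X$.

For $i\notin\mathcal S$, put $w_i=p_r(i)/p_r(j)$, and let $W=\sum_{i\notin\mathcal S}w_i^{1+\theta}\ge1$. Hölder's inequality gives

$$\sum_{i\notin\mathcal S}w_i^\theta\le W^{\theta/(1+\theta)}M^{1/(1+\theta)}\le W/\rho_0.$$

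Since $p^\circ(i)\propto w_i^\theta$, this says that $p_r(j)\sum_{i\notin\mathcal S}p^\circ(i)\le Y/\rho_0$.

Adding the two estimates bounds every competing value by $2X+Y/\rho_0$. For $M\ge3$ we have $1/\rho_0>3^{2/3}>2$, so this is at most $(X+Y)/\rho_0$.

**Part (b), lower bound.** Fix $n\le M$. Concavity and monotonicity show that every pmf satisfies $\sum_{i\le n}p_{\rm cov}(p_c(i))\le n\,p_{\rm cov}(1/n)$. They also show that $n\,p_{\rm cov}(1/n)$ is nondecreasing in $n$.

Choose $j\le K-1$ with $K^j\le n\le K^{j+1}$. Since $\hat p(i)\ge K^{-j-1}$ for $i\le K^j$,

$$\sum_{i\le n}p_{\rm cov}(\hat p(i))\ge K^jp_{\rm cov}(K^{-j-1})\ge\frac nK\,p_{\rm cov}(1/n).$$

Multiply by $p_r(n)-p_r(n+1)\ge0$, with $p_r(M+1)=0$, and sum over $n$. This gives $\mathsf{DSR}(\hat p)\ge\mathsf{DSR}^*/K$. Finally, $K\sim\ln M/\ln\ln M$.

**Part (b), upper bound.** Fix $J>1$ and $\xi>0$, and take $M$ large. Let $B=\lceil\ln M\rceil$ and $L=\lfloor\ln M/\ln B\rfloor$. Form classes $j=0,\dots,L-1$ of $B^j$ files each, and put the remaining files in class $L$. Give every file in class $j$ the request weight $J^{-j}$. The normalization cancels in all ratios.

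Consider any pmf, and let $\omega_j$ be its mass on class $j$. At $\Lambda=\xi B^j$, with $j<L$, uniform caching on class $j$ achieves $(B/J)^jf(\xi)$. For the given pmf, use $f\le1$ on earlier classes and $f(x)\le f'(0)x$ on the others. Its ratio to the optimum is at most

$$\frac{J}{(B-J)f(\xi)}+\frac{\xi f'(0)}{f(\xi)}\sum_{l\ge j}J^{j-l}\omega_l.$$

Averaging over $j=0,\dots,L-1$ gives

$$\rho(p_c,p_r)\le\frac{J}{(B-J)f(\xi)}+\frac{\xi f'(0)}{f(\xi)}\cdot\frac{J}{(J-1)L}.$$

Here $L\sim\ln M/\ln\ln M$ and $L/B\to0$. Multiply by $L$ and let $M\to\infty$. Then let $J\to\infty$ and $\xi\to0$, so that the limit tends to $1$. ∎

### H. Proof of Theorem 5

Uniformly for $q$ in compact subsets of $(0,1]$, we have $u\to q$, $t\to1$ and $y\to\infty$. By Lemma 2, $G_t\to d_0:=G_t(1,\infty)>0$ and $y^{1+a}G_y\to\kappa(0)>0$. Thus (5) becomes

$$D(q)=(1+o(1))\big(d_0\,\epsilon\,q^{-2}+\kappa(0)\Lambda^{-a}q^{-1-a}\big),$$

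uniformly on these sets. If $\epsilon\Lambda^a\to0$, apply Lemma 4 with $b=1+a$. If $\epsilon\Lambda^a\to\infty$, apply it with $b=2$. In both cases $\zeta\to0$. ∎

## References

[1] D. Malak, M. Al-Shalash, and J. G. Andrews, "Optimizing content caching to maximize the density of successful receptions in device-to-device networking," arXiv:1608.07857, 2016.

[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[3] Y. Cui, D. Jiang, and Y. Wu, "Analysis and optimization of caching and multicasting in large-scale cache-enabled wireless networks," arXiv:1512.06176, 2015.

[4] S. H. Chae and W. Choi, "Caching placement in stochastic wireless caching helper networks: Channel selection diversity via caching," arXiv:1606.00124, 2016.

[5] D. Jiang and Y. Cui, "Enhancing performance of random caching in large-scale wireless networks with multiple receive antennas," arXiv:1801.02743, 2018.

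[6] X. Xu and M. Tao, "Analysis and optimization of probabilistic caching in multi-antenna small-cell networks," arXiv:1709.00664, 2017. See also arXiv:1908.06595, 2019.

[7] J. G. Andrews, F. Baccelli, and R. K. Ganti, "A tractable approach to coverage and rate in cellular networks," *IEEE Trans. Commun.*, vol. 59, no. 11, 2011.

[8] H. S. Dhillon, R. K. Ganti, F. Baccelli, and J. G. Andrews, "Modeling and analysis of K-tier downlink heterogeneous cellular networks," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 3, 2012.

[9] B. Błaszczyszyn, M. K. Karray, and H. P. Keeler, "Using Poisson processes to model lattice cellular networks," in *Proc. IEEE INFOCOM*, 2013.

[10] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, 2006.

[11] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," arXiv:1609.00419, 2016.

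[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
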